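\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Moderate deviations from a pointwise CLT]
{Moderate deviations from a pointwise central limit theorem.
Irreducible Feller chains and an exotic example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sums $S_n=\sum_{i\le n}H(X_{i-1})$, with continuous $H$, along a
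topologically irreducible Feller chain whose excursions from a compact set,
weighted by $1+|H|$, have uniformly exponential tails. The last condition is
void on a compact space. We prove that if $S_n/\sqrt n$ converges in law for a
non-meagre set of initial points, then the limit is normal, and the moderate
deviation principle (MDP) holds at every scale between $\sqrt n$ and $n$, from
every initial law for which the first excursion has an exponential tail. No
contraction, minorization, mixing rate or solution of Poisson's equation is
assumed. Convergence for almost every initial point is not enough.

For the discontinuous chain $X_n=X_{n-1}-m\sign(X_{n-1})+\xi_n$, with
exponentially integrable noise, $\E|\xi_1|<m$ and a nonlattice condition, we
give an explicit necessary and sufficient condition for all centered bounded
Lipschitz summands to obey the MDP at all scales. It can hold when the central
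limit theorem fails.
\end{abstract}
\maketitle

\section{Introduction and discussion}

Consider a homogeneous Markov chain $(X_n)_{n\ge0}$ in a state space $\X$, with
transition operator $P$, a measurable function $H:\X\to\R^p$, and the sums
$$
S_n=S_n(H)=\sum_{i=1}^nH(X_{i-1}).
$$
A \emph{scale} is a positive sequence with $b_n/\sqrt n\to\infty$ and
$b_n/n\to0$, for instance $b_n=n^\alpha$, $\frac12<\alpha<1$. We say that $H$
obeys the moderate deviation principle (MDP) at this scale if $S_n/b_n$
satisfies the large deviation principle with speed $v_n=b_n^2/n$ and rate
function
\begin{equation}\label{rate}
I(y)=\sup_{t\in\R^p}\big[\langle t,y\rangle-\tfrac12\langle t,Bt\rangle\big]
\end{equation}
for some nonnegative definite matrix $B$, called the variance.

The known routes to the MDP pass through a quantitative loss of memory. It may
be a spectral gap (Wu \cite{Wu}), regeneration (de Acosta and Chen \cite{dAC},
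Djellout and Guillin \cite{DG}, Chen and Guillin \cite{CG}), or a rate of
mixing or of weak dependence (Gao \cite{Gao}, Merlev\`ede, Peligrad and Rio
\cite{MPR}, Jirak \cite{Jir}). Delyon, Juditsky and Liptser \cite{DJL} treated
recursions $X_n=f(X_{n-1},\xi_n)$ whose noise may be singular, so that
regeneration is unavailable. They assumed that $f$ is a contraction and $H$ is
Lipschitz, and solved two Poisson equations. For bounded stationary sequences,
Dedecker, Merlev\`ede, Peligrad and Utev \cite{DMPU} replaced these equations
by the conditions
$$
\sum_{n\ge1}n^{-3/2}\|\E(S_n|\mathscr F_0)\|_\infty<\infty,\qquad
\|n^{-1}\E(S_n^2|\mathscr F_0)-B\|_\infty\to0 .
$$

The guiding thesis of \cite{DJL} is ``MDP instead of CLT''. Our first aim is to
turn it into an implication. Take a topologically irreducible Feller chain on a
compact space and a continuous $H$. We show that
\begin{center}
\emph{the CLT from every initial point implies the MDP at every scale.}
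\end{center}
The CLT is assumed point by point, with no rate and no uniformity, and a
non-meagre set of points is enough. On a noncompact space we add a bound on the
tails of excursions, which places no restriction on the motion inside a compact
set (Theorem \ref{th1}). The relevant notion of a large set of initial points
is topological: the CLT may hold on a dense set of full invariant measure while
the MDP fails at every scale $n^\alpha$ (Section \ref{ex1}).

Our second aim is the ``exotic example'' of \cite{DJL},
\begin{equation}\label{exo}
X_n=X_{n-1}-m\sign(X_{n-1})+\xi_n .
\end{equation}
This is an oscillating random walk in the sense of Kemperman \cite{Kem}; see
Vysotsky \cite{Vys} for invariant measures of such walks. In \cite{DJL} the MDP
is obtained for the single summand $H=\sign$, whose sums telescope. Under the
same moment assumptions and a nonlattice condition, Theorem \ref{th2}
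determines exactly which noises give the MDP at all scales for all centered
bounded Lipschitz $H$. The answer is arithmetic, because \eqref{exo} is a
random walk on a circle when read modulo $2m$. A Lipschitz summand on the line
becomes, in effect, a summand with jumps on that circle. For the CLT on the
circle see Derriennic and Lin \cite{DL}, Berkes and Borda \cite{BB}, and Czudek
and Dolgopyat \cite{CD}. The MDP of \cite[Proposition 20]{DMPU} concerns steps
$\pm a$ and requires Fourier coefficients $O(|k|^{-1-\eps})$, which excludes
jumps.

Several of our tools are classical. Pointwise convergence is made nearly
uniform on an open set by the Baire--Osgood argument, and irreducibility then
spreads the estimate, as minimality does in the Gottschalk--Hedlund theorem
\cite{GH}. Tightness is upgraded to exponential integrability by Ottaviani's
inequality and a stopping argument of John--Nirenberg type. The use of the CLT
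on blocks of length $(n/b_n)^2$ goes back to work on independent summands, see
Ledoux \cite{Led}. For \eqref{exo} we follow the image of a whole interval, in
the spirit of the set-valued duals of Diaconis and Fill \cite{DF}, and combine
the corrector method of \cite{DJL} with Selberg's trigonometric majorants.

\section{Formulation of main results}

Fix a measurable set $C\subset\X$. The duration and the \emph{size} of the
first excursion are
$$
\tau=\min\{k\ge1:X_k\in C\},\qquad Z=\sum_{k=0}^{\tau-1}\big(1+|H(X_k)|\big).
$$

\begin{assumption}\label{A1}
$\Pp_x(\tau<\infty)=1$ for all $x\in\X$, and for some $\gamma\in(0,1]$,
$\delta>0$,
$$
M:=\sup_{x\in C}\E_xe^{\delta Z^\gamma}<\infty .
$$
\end{assumption}

An initial law $\nu$ is called \emph{admissible} if
$\E_\nu e^{\delta'Z^\gamma}<\infty$ for some $\delta'>0$.

\begin{assumption}\label{A2}
The space $\X$ is Polish, $C$ is compact, $H$ is continuous, and $P$ preserves
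bounded continuous functions. For every $x\in\X$ and every nonempty open set
$O$ there is $k\ge0$ with $\Pp_x(X_k\in O)>0$.
\end{assumption}

Recall that a set is meagre if it is a countable union of nowhere dense sets.
By Baire's theorem, nonempty open subsets of $\X$ are non-meagre. Convergence
in law is called uniform on $C$ if the characteristic functions converge, at
each value of their argument, uniformly over initial points in $C$.

\begin{theorem}\label{th1}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that, for every $x$ in a
non-meagre set, $S_n/\sqrt n$ converges in law under $\Pp_x$ to some limit,
which may depend on $x$. Then there is a matrix $B$ such that:

{\rm 1)} $S_n/\sqrt n$ converges in law to $N(0,B)$ from every initial point,
uniformly on $C$;

{\rm 2)} under every admissible initial law, $H$ obeys the MDP with variance
$B$ at every scale satisfying
\begin{equation}\label{range}
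b_n=o\big(n^{1/(2-\gamma)}\big).
\end{equation}
\end{theorem}

For $\gamma=1$ all scales satisfy \eqref{range}. If $\X$ is compact, we may
take $C=\X$ and $\gamma=1$, and all initial laws are admissible. For recursions
in $\R^d$ the theorem takes the following form.

\begin{corollary}\label{cor}
Let $X_n=f(X_{n-1},\xi_n)$, where the $\xi_n$ are i.i.d. random vectors with
$\E e^{\delta|\xi_1|^\gamma}<\infty$ for some $\delta>0$, $\gamma\in(0,1]$.
Let $f$ be measurable and continuous in $x$, let $H$ be continuous, and let
$$
|f(x,v)|\le\varrho|x|+K(1+|v|),\quad\varrho<1,\qquad |H(x)|\le K(1+|x|).
$$
Suppose that the invariant law $\mu$ is unique and that $S_n/\sqrt n$ converges
in law from each point of a set which is non-meagre in $\supp\mu$. Then the MDP
holds from every point of $\supp\mu$ at every scale satisfying \eqref{range}.
\end{corollary}

\begin{remark}
If $f$ is a contraction and $H$ is Lipschitz and centered, the CLT is known
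\cite{WW}, and sums started at $x$ and $y$ with the same noise differ by at
most $\mathrm{const}\,|x-y|$. So the corollary contains the MDP of
\cite[Theorem 2.1]{DJL}. The exponent in \eqref{range} cannot be raised. Indeed,
for i.i.d. symmetric summands with tail $e^{-z^\gamma}$, a single large term
destroys the MDP at $n^\alpha$ once $\alpha\gamma<2\alpha-1$.
\end{remark}

We turn to the chain \eqref{exo}, which is not Feller. We put $\sign(0)=1$. The
convention $\sign(0)=0$ of \cite{DJL} gives the same process from any nonatomic
initial law and from all but countably many initial points. Set
$$
\varphi_k=(-1)^k\,\E e^{i\pi k\xi_1/m},\qquad k\in\mathbb Z .
$$

\begin{assumption}\label{A3}
The $\xi_n$ are i.i.d., $\E|\xi_1|<m$, $\E e^{\delta|\xi_1|}<\infty$ for some
$\delta>0$, and $\varphi_k\ne1$ for $k\ne0$.
\end{assumption}

The moment conditions are equivalent to the inequality
$\delta^{-1}\log\E e^{\delta|\xi_1|}<m$, for some $\delta>0$, used in
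\cite{DJL}. If $\varphi_k=1$ for some $k\neq0$, the chain stays in a translate
of a lattice and the theory of countable chains applies. We show below that
under Assumption \ref{A3} there is a unique invariant law $\mu$, and that it
has a density. We write $\mu(g)=\int g\,d\mu$ and call $H$ centered if
$\mu(H)=0$.

\begin{theorem}\label{th2}
Let Assumption \ref{A3} hold. Fix a centered bounded Lipschitz function
$H_0:\R\to\R$ with $\mu(H_0')\ne0$. The following are equivalent:

{\rm (i)} the noise satisfies
\begin{equation}\label{crit}
\inf_{k\ge1}k^2|1-\varphi_k|>0\qquad\text{and}\qquad
\sum_{k\ge1}\frac{1-|\varphi_k|^2}{k^2|1-\varphi_k|^2}<\infty;
\end{equation}

{\rm (ii)} every centered real $H$ which is bounded and Lipschitz, or is of
bounded variation, obeys the MDP at all scales, from every point and from
$\mu$, with a variance depending only on $H$;

{\rm (iii)} under $\Pp_\mu$, $H_0$ obeys the MDP at all scales with the same
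variance;

{\rm (iv)} $\E_\mu S_n(H_0)^2=O(n)$.

\noindent
If {\rm (i)} holds, every centered Lipschitz $H$, bounded or not, obeys the MDP
from every point and from $\mu$ at all scales $b_n=o(n^{2/3})$. If the series
in \eqref{crit} diverges, then under $\Pp_\mu$ the function $H_0$ obeys the MDP
at no scale $n^\alpha$.
\end{theorem}

\begin{remark}
For symmetric noise, $\varphi_k$ is real and convergence of the series implies
the first condition in \eqref{crit}. So in this case, for each single
$\alpha\in(\frac12,1)$, the MDP for $H_0$ under $\Pp_\mu$ is equivalent to
$\sum_kk^{-2}(1-\varphi_k)^{-1}<\infty$. For nonsymmetric noise we do not
obtain a criterion for a single $\alpha$.
\end{remark}

\section{Preliminaries}

This section treats the case in which convergence is already known to be
uniform. Only Assumption \ref{A1} is in force, and no topology on $\X$ is used.

\subsection{Excursions and blocks}
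A time $k$ with $X_k\in C$ is called a \emph{visit}. When $X_0\in C$, the
visits cut the path into excursions with sizes $Z_1,Z_2,\dots$. The size of an
excursion bounds both its duration and the sum of $|H|$ over it. For
$Z_k^*=\max_{j\le k}Z_j$ the strong Markov property gives
\begin{equation}\label{max}
\sup_{x\in C}\Pp_x(Z_k^*>z)\le kMe^{-\delta z^\gamma}.
\end{equation}

Fix a scale satisfying \eqref{range} and put
\begin{equation}\label{ell}
\ell=n/b_n,\qquad L=\lceil\ell^2\rceil .
\end{equation}
Then $\ell\to\infty$, $\ell=o(b_n)$ and $n/L\sim v_n$. Let $\widetilde S_k$ be
$S_k$ with all summands deleted that belong to excursions of size greater than
$b_n$. At a visit $k$, the value $\widetilde S_k$ is a function of
$X_0,\dots,X_k$, and the later increments of $\widetilde S$ are functions of
the later path.

Let $\rho_0=0$, and let $\rho_j$ be the first visit not earlier than
$\rho_{j-1}+L$. The $j$th \emph{block} runs from $\rho_{j-1}$ to $\rho_j$ and
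consists of at most $L$ excursions. Set
$$
Y_j=\frac{\widetilde S_{\rho_j}-\widetilde S_{\rho_{j-1}}}{\ell},\qquad
Y_j^*=\max_{\rho_{j-1}\le k\le\rho_j}
\frac{|\widetilde S_k-\widetilde S_{\rho_{j-1}}|}{\ell}.
$$

\begin{lemma}\label{JN}
Suppose that
\begin{equation}\label{tight}
\lim_{A\to\infty}\sup_{x\in C}\sup_{k\ge1}\Pp_x\big(|S_k|>A\sqrt k\big)=0 .
\end{equation}
Then $\varlimsup_n\sup_{x\in C}\E_xe^{sY_1^*}<\infty$ for every $s>0$.
\end{lemma}

\begin{proof}
Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first visit $k>\sigma_j$ with
$|\widetilde S_k-\widetilde S_{\sigma_j}|>2\ell$. These are stopping times. Put
$N=\max\{j:\sigma_j\le L\}$.

Take $1\le k\le\rho_1$ and cut $[0,k]$ at the times $\sigma_j<k$. These are
visits before $\rho_1$, so there are at most $N+1$ pieces. On each piece
$\widetilde S$ changes by at most $2\ell$ before the last excursion begins.
Hence
\begin{equation}\label{Ystar}
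Y_1^*\le3(N+1)+\frac1\ell\sum_{j\le L}Z_j\mathbf 1\{\ell<Z_j\le b_n\}.
\end{equation}
By the Cauchy--Schwarz inequality, it suffices to bound all exponential moments
of the two terms separately.

Fix $\eps\in(0,\frac13)$. By \eqref{tight} there is $\eta\in(0,1)$ such that
$\Pp_x(|S_k|>\ell)\le\eps$ for $x\in C$ and $k\le r:=\lfloor\eta L\rfloor$. Let
$\sigma$ be the first visit with $|S_\sigma|>2\ell$. The strong Markov property
at $\sigma$ yields
$$
(1-\eps)\Pp_x(\sigma\le r)\le\Pp_x(|S_r|>\ell)\le\eps .
$$
Together with \eqref{max}, this gives $\Pp_x(\sigma_1\le\eta L)\le3\eps$ for
all $x\in C$ and large $n$. On the event $\{N\ge j\}$, at most $1/\eta$ of the
first $j$ gaps $\sigma_{i+1}-\sigma_i$ exceed $\eta L$. Therefore
$$
\Pp_x(N\ge j)\le2^j(3\eps)^{j-1/\eta}.
$$
Choosing $\eps$ small bounds any given exponential moment of $N$.

If $Z\le b_n$, then $Z/\ell\le Z^\gamma b_n^{2-\gamma}/n$, and
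$b_n^{2-\gamma}/n\to0$. So for fixed $s$, large $n$ and $x\in C$,
$$
\E_x\exp\Big(\frac s\ell Z\mathbf 1\{\ell<Z\le b_n\}\Big)
\le1+\E_x\big[e^{\delta Z^\gamma/2};Z>\ell\big]
\le1+Me^{-\delta\ell^\gamma/2}.
$$
The $L$th power of the right side tends to $1$. By the strong Markov property,
this bounds the exponential moments of the second term in \eqref{Ystar}.
\end{proof}

\subsection{The uniform case}

\begin{proposition}\label{unif}
Let Assumption \ref{A1} hold, and let $S_n/\sqrt n$ converge in law, uniformly
on $C$, to a probability $\pi$ independent of the initial point. Then
$\pi=N(0,B)$ for some $B$, and statement {\rm 2)} of Theorem \ref{th1} holds.
\end{proposition}

\begin{proof}
\emph{One block.} Whenever $x_j\in C$ and $k_j\to\infty$, the law of
$S_{k_j}/\sqrt{k_j}$ under $\Pp_{x_j}$ tends to $\pi$. For bounded $k$ we have
$|S_k|\le kZ_k^*$. Thus \eqref{tight} holds.

By \eqref{max}, the event $\{Z_{2L}^*\le\ell^{1/3}\}$ has probability tending
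to $1$, uniformly on $C$. On this event nothing is deleted from the first two
blocks, and
$$
0\le\rho_j-jL\le2\ell^{1/3},\qquad|S_{\rho_j}-S_{jL}|\le2\ell^{2/3},
\qquad j=1,2 .
$$
So $Y_1$ converges in law to $\pi$ uniformly on $C$, and by Lemma \ref{JN},
$\pi$ has all exponential moments. The sum $Y_1+Y_2$ converges to $\pi*\pi$ by
the strong Markov property. It also has the same limit as $S_{2L}/\ell$, namely
$\pi$ dilated by $\sqrt2$. Hence $\pi$ has mean zero. Iterating this identity
and using the classical CLT, we get $\pi=N(0,B)$.

Fix $t\in\R^p$ and put $\Lambda=\frac12\langle t,Bt\rangle$. Lemma \ref{JN}
provides uniform integrability, so that uniformly in $x\in C$
\begin{equation}\label{block}
\E_xe^{\langle t,Y_1\rangle}\to e^\Lambda,\qquad
\E_x\big[e^{\langle t,Y_1\rangle};\rho_1\le L+\ell\big]\to e^\Lambda .
\end{equation}

\emph{Many blocks.} We claim that, uniformly in $x\in C$ and $0\le r\le n$,
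\begin{equation}\label{lap}
\log\E_xe^{\langle t,\widetilde S_r\rangle/\ell}=\Lambda r/L+o(v_n).
\end{equation}
Since $\rho_j\le r<\rho_{j+1}$ for some $j\le r/L$,
$$
e^{\langle t,\widetilde S_r\rangle/\ell}\le
\sum_{0\le j\le r/L}e^{\langle t,Y_1+\dots+Y_j\rangle}e^{|t|Y^*_{j+1}} .
$$
By \eqref{block} and Lemma \ref{JN}, the expectation of the right side is at
most $\mathrm{const}\,(1+r/L)e^{(\Lambda+o(1))r/L}$. This is the upper bound in
\eqref{lap}.

For the lower bound put $j=\lfloor r/(L+\ell)\rfloor=r/L+o(v_n)$, and restrict
to the event that each of the first $j$ blocks lasts at most $L+\ell$. By
\eqref{block} these blocks contribute at least $e^{(\Lambda-o(1))j}$. The
remaining time $r'=r-\rho_j$ satisfies $0\le r'\le j\ell+L+\ell=o(n)$. The
upper bound, applied to $-t$, gives for $y\in C$
$$
\E_ye^{\langle t,\widetilde S_{r'}\rangle/\ell}\ge
\big(\E_ye^{-\langle t,\widetilde S_{r'}\rangle/\ell}\big)^{-1}\ge e^{-o(v_n)} .
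$$
This proves \eqref{lap}.

\emph{Conclusion.} Let $\nu$ be admissible. Let $\widehat S_n$ be the sum
$\widetilde S_r$, $r=(n-\tau)^+$, computed on the path
$(X_{\tau+k})_{k\ge0}$. Since $\Lambda\ge0$ and $\tau<\infty$ a.s.,
\eqref{lap} gives
$$
\frac1{v_n}\log\E_\nu e^{v_n\langle t,\widehat S_n/b_n\rangle}\to
\tfrac12\langle t,Bt\rangle .
$$
By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\widehat S_n/b_n$
satisfies the large deviation principle with the rate function \eqref{rate},
whether or not $B$ is singular. For every $\eps>0$,
$$
\Pp_\nu\big(|S_n-\widehat S_n|>\eps b_n\big)\le
\Pp_\nu(Z>\eps b_n)+nMe^{-\delta b_n^\gamma}.
$$
As $b_n^\gamma/v_n\to\infty$ and $b_n^\gamma/\log n\to\infty$, the families
$S_n/b_n$ and $\widehat S_n/b_n$ are exponentially equivalent. They therefore
satisfy the same principle \cite[Theorem 4.2.13]{DZ}.
\end{proof}

\section{The proof of Theorem \ref{th1}}

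\subsection{From pointwise to uniform convergence}
Fix $t\in\R^p$. The functions
$$
\psi_n(x)=\E_xe^{i\langle t,S_n\rangle/\sqrt n}
=\big(e^{i\langle t,H\rangle/\sqrt n}P\big)^n1\,(x)
$$
are continuous. For $\eps>0$, the closed sets
$$
F_N=\{x:\ |\psi_n(x)-\psi_N(x)|\le\eps\ \text{ for all }n\ge N\},\qquad N\ge1,
$$
cover a non-meagre set, so one of them has an interior point. Using the
continuity of $\psi_N$, we find a nonempty open set $O$ and a number $z_\eps$
such that
\begin{equation}\label{open}
|\psi_n(y)-z_\eps|\le2\eps,\qquad y\in O,\quad n\ge N .
\end{equation}

Let $T=\min\{k\ge0:X_k\in O\}$. The functions $x\mapsto\Pp_x(X_k\in O)$ are
lower semicontinuous, and at each point one of them is positive. As $C$ is
compact, there are $k_0\ge1$ and $q>0$ with $\Pp_x(T\le k_0)\ge q$ on $C$.
Apply this bound afresh at every $k_0$th visit. We get
$$
\Pp_x\big(T>jk_0Z^*_{jk_0}\big)\le(1-q)^j,\qquad x\in C .
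$$
By \eqref{max}, $T$ is tight uniformly on $C$. On the event $\{T\le n\}$,
$$
\big|S_n-(S_{T+n}-S_T)\big|\le2TZ^*_{2n},
$$
and the right side is $o(\sqrt n)$ in probability, uniformly on $C$. The strong
Markov property now gives $\psi_n(x)=\E_x\psi_n(X_T)+o(1)$, and \eqref{open}
yields
$$
\varlimsup_{n\to\infty}\sup_{x\in C}|\psi_n(x)-z_\eps|\le2\eps .
$$
The same bound holds at any fixed $x\notin C$, since the initial excursion is
a.s. finite.

Let $\eps\to0$. We conclude that $\psi_n(x)$ converges everywhere, and
uniformly on $C$, to a number $\psi(t)$ which does not depend on $x$. There is
at least one point from which $S_n/\sqrt n$ converges in law, so $\psi$ is a
characteristic function. Both statements of the theorem follow from
Proposition \ref{unif}. \qed

\subsection{The proof of Corollary \ref{cor}}
The chain is Feller, so the closed set $\X=\supp\mu$ is absorbing. The first
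moments of $X_n$ are bounded. Hence the Ces\`aro means of the laws of $X_n$ are
tight and, by uniqueness, converge weakly to $\mu$. Thus every relatively open
nonempty subset of $\X$ is reached from every point of $\X$.

It remains to check Assumption \ref{A1} and admissibility of the initial
points. Put $\eta_k=K(1+|\xi_k|)$, $a=\E\eta_1+1$, $R=2a/(1-\varrho)$ and
$C=\{x\in\X:|x|\le R\}$. Summing the inequalities
$|X_k|\le\varrho|X_{k-1}|+\eta_k$ gives
$(1-\varrho)\sum_{k=0}^j|X_k|\le|x|+\sum_{k=1}^j\eta_k$. For $j<\tau$, half of
the left side is at least $aj$. So
$$
\frac{1-\varrho}2\sum_{k<\tau}|X_k|\le|x|+\Sigma,\qquad
\Sigma=\sup_{j\ge0}\sum_{k=1}^j(\eta_k-a),
$$
and $Z\le\mathrm{const}\,(1+|x|+\Sigma)$. Truncation at level $u$ and
Chernoff's inequality with parameter $cu^{\gamma-1}$, $c$ small, give
$$
\Pp\Big(\sum_{k=1}^j(\eta_k-\E\eta_1)>u\Big)\le\mathrm{const}\,e^{-c'u^\gamma},
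\qquad u\ge j\ge1 .
$$
Taking $u=z+j$ and summing over $j$, we get
$\Pp(\Sigma>z)\le\mathrm{const}\,e^{-c''z^\gamma}$, as required. \qed

\section{The proof of Theorem \ref{th2}}

After a change of units we may take $m=\frac12$. Put
$$
e_k(x)=e^{2\pi ikx},\qquad W_n=\sum_{i=1}^n\big(\xi_i+\tfrac12\big),\qquad
\beta_k=\frac{1-|\varphi_k|^2}{|1-\varphi_k|^2}\quad(k\ne0).
$$
Then $X_n\equiv X_0+W_n\pmod1$ and $Pe_k=\varphi_ke_k$. ``Periodic'' means
$1$-periodic, $\widehat g(k)=\int_0^1g\bar e_k$, and $\var$ denotes total
variation. The constant $K$ may change from line to line.

\subsection{Ergodic property and excursions}\label{erg}
Let $\Delta_a=[a-\frac12,a+\frac12)$, and let $\Pi(a,y)$ be the point of
$\Delta_a$ congruent to $y$ modulo $1$. The map $x\mapsto x-\frac12\sign x$
translates $\Delta_a$ when $|a|\ge\frac12$. When $|a|<\frac12$, it sends the
two parts $[a-\frac12,0)$ and $[0,a+\frac12)$ onto $[a,\frac12)$ and
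$[-\frac12,a)$, whose union is $\Delta_0$. Consequently, if
$$
a_n=\sign(a_{n-1})\big(|a_{n-1}|-\tfrac12\big)^++\xi_n
$$
and $X_0\in\Delta_{a_0}$, then
\begin{equation}\label{rep}
X_n=\Pi(a_n,X_0+W_n).
\end{equation}

Let $R_n=(R_{n-1}-\frac12)^++|\xi_n|$ and
$\varkappa=\min\{n\ge0:R_n\le\frac12\}$. All sequences $(a_n)$ with
$|a_0|\le R_0$ satisfy $|a_n|\le R_n$, and so they coincide for $n>\varkappa$.
Decrease $\delta$ so that $\varrho:=\E e^{\delta(|\xi_1|-1/2)}<1$. Up to time
$\varkappa$, $R_n$ is a nonnegative random walk with steps
$|\xi_i|-\frac12\ge-\frac12$. Hence
\begin{equation}\label{kap}
\Pp(\varkappa\ge n)\le e^{\delta R_0}\varrho^n,\qquad
\max_{n\le\varkappa}R_n\le\tfrac12(\varkappa+1).
\end{equation}
Moreover, $\E e^{\delta R_n}\le\varrho\,\E e^{\delta R_{n-1}}+\E
e^{\delta|\xi_1|}$. So $a_n$ and $X_n$ have exponential moments bounded in $n$,
uniformly over bounded sets of initial points.

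The chain $(a_n)$ regenerates whenever $|a_n|\le\frac12$, with cycles of finite
mean. It therefore has an invariant law $\mu_0$, and by coalescence it
converges to $\mu_0$ in total variation. Let $\mu$ be the law of $\Pi(a,y)$,
where $a$ has law $\mu_0$ and $y$ is independent and uniform on $[0,1)$. By
\eqref{rep}, $\mu$ is invariant for $(X_n)$, and
\begin{equation}\label{mu}
\mu(g)=\int\mu_0(da)\int_{\Delta_a}g(x)\,dx .
\end{equation}
Thus $\mu$ has a density, is uniform modulo $1$, and integrates
$e^{\delta|x|}$. Its uniqueness follows from Lemma \ref{cob} below.

Take $C=[-\frac12,\frac12]$ and $R_0=1+|X_0|$. By induction $|X_k|\le R_k$ for
$k\le\tau$, so $\tau\le\varkappa$. If $|H(x)|\le K(1+|x|)^r$, then \eqref{kap}
gives $Z\le K(\varkappa+2)^{1+r}$. Hence Assumption \ref{A1} holds with
$\gamma=1/(1+r)$, and $\mu$ and all point masses are admissible.

\subsection{Poisson's equation up to a periodic function}
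Put $\|g\|_a=\sup_{\Delta_a}|g|+\var_{\Delta_a}g$. Let $\mathscr B$ be the
algebra of real functions for which $\|g\|_a$ grows at most polynomially in
$a$. It contains all summands mentioned in Theorem \ref{th2}. The map
$x\mapsto\Pi(a',x+w)$ carries $\Delta_a$ onto $\Delta_{a'}$ and is a
translation on each of at most two subintervals. So
\begin{equation}\label{norm}
\|g(\Pi(a',\cdot+w))\|_a\le2\|g\|_{a'} ,
\end{equation}
and \eqref{rep} shows that $P\mathscr B\subset\mathscr B$.

\begin{lemma}\label{red}
Every $H\in\mathscr B$ can be written as
\begin{equation}\label{dec}
H=G+V-PV,
\end{equation}
where $V\in\mathscr B$ and $G$ is periodic, of bounded variation over a period,
with $\widehat G(0)=\mu(H)$. If $H$ is Lipschitz and $\mu(H')\ne0$, there is
$c_0>0$ such that
\begin{equation}\label{low}
|\widehat G(k)|\ge c_0/|k|\qquad\text{whenever }k\ne0,\ |1-\varphi_k|\le c_0 .
\end{equation}
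\end{lemma}

\begin{proof}
Let $(a_n)$ start from $0$ and put $h_n(x)=\E H(\Pi(a_n,x+W_n))$. This is the
periodic function equal to $P^nH$ on $\Delta_0$. Suppose that
$\|H\|_a\le K(1+|a|)^r$. By \eqref{rep}, \eqref{norm}, coalescence and
\eqref{kap} with $R_0=|a|$,
$$
\sum_{n\ge0}\|P^nH-h_n\|_a\le K\,\E\sum_{n\le\varkappa}(1+R_n)^r
\le K(1+|a|)^{r+1}.
$$
So $V=\sum_{n\ge0}(P^nH-h_n)$ belongs to $\mathscr B$. Define
$G\in\mathscr B$ by \eqref{dec}. If $V$ is replaced by the sum of its first $N$
terms, $H-V+PV$ becomes $G_N+(P^NH-h_N)$, where
$$
G_N=h_N+\sum_{n<N}(h_n-Ph_n).
$$
By \eqref{norm} and dominated convergence, $\|G-G_N\|_a\to0$ for every $a$.
Hence $G$ is periodic, and by \eqref{mu}
$$
\widehat G(0)=\lim_N\widehat h_N(0)=\lim_N\E\int_{\Delta_{a_N}}H=\mu(H).
$$

Now let $H$ be Lipschitz and put $J(a)=H(a+\frac12)-H(a-\frac12)$. Integration
by parts gives
$$
-2\pi ik\,\widehat h_n(k)=\E\Big[e_k(W_n)\Big(J(a_n)\,\bar e_k(a_n+\tfrac12)
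-\int_{\Delta_{a_n}}H'\bar e_k\Big)\Big],
$$
which is bounded in $k$. Let $k\ne0$ run through a sequence along which
$\varphi_k\to1$. Then $|k|\to\infty$, so the integral tends to $0$ by the
Riemann--Lebesgue lemma. Also $e_k(W_j)\to1$ in probability for each $j$. For
$n\ge1$ we have $a_n+\frac12\equiv W_n-W_j\pmod 1$, where $j<n$ is the last
time with $|a_j|\le\frac12$. Therefore, for $N\ge1$,
$$
-2\pi ik\,\widehat G_N(k)
=-2\pi ik\Big(\widehat h_N(k)+(1-\varphi_k)\sum_{n<N}\widehat h_n(k)\Big)
\to\E J(a_N).
$$
As $N\to\infty$, we have $\E J(a_N)\to\mu_0(J)=\mu(H')$ and
$$
\sup_k2\pi|k|\,|\widehat G(k)-\widehat G_N(k)|\le2\|G-G_N\|_0\to0 .
$$
So $2\pi|k\widehat G(k)|\to|\mu(H')|$ along every such sequence. This implies
\eqref{low}.
\end{proof}

We shall use one-sided approximation. If $G$ is real and periodic with finite
variation $\var G$ over a period, then for every integer $D\ge1$ there is a
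trigonometric polynomial $G^+$ of degree at most $D$ with
\begin{equation}\label{sel}
G^+\ge G,\qquad\int_0^1(G^+-G)\le\frac{\var G}{D}.
\end{equation}
For the indicator of an arc this is Selberg's majorant \cite[Chapter 1]{Mon}.
The general case follows by integrating over the level sets of $G$.

For $V\in\mathscr B$ put
$$
\Gamma_V=PV^2-(PV)^2\in\mathscr B,\qquad\sigma(V)=\mu(\Gamma_V)^{1/2}.
$$
Then $\sigma$ is a seminorm, and
\begin{equation}\label{mart}
S_n(V-PV)=V(X_0)-V(X_n)+M_n,
\end{equation}
where the martingale $M_n$ has increments $V(X_i)-PV(X_{i-1})$ with conditional
variances $\Gamma_V(X_{i-1})$. A centered real trigonometric polynomial $g$
equals $U_g-PU_g$, where
\begin{equation}\label{Ug}
U_g=\sum_{k\ne0}\frac{\widehat g(k)}{1-\varphi_k}e_k,\qquad
\sigma(U_g)^2=\sum_{k\ne0}|\widehat g(k)|^2\beta_k .
\end{equation}

\begin{lemma}\label{cob}
{\rm 1)} For $H\in\mathscr B$, $S_n(H)/n\to\mu(H)$ in probability, uniformly
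over bounded sets of initial points. In particular, $\mu$ is the only invariant
law.

{\rm 2)} Let $H=V-PV$ with $V\in\mathscr B$. From every point and from $\mu$,
$H$ obeys the MDP with variance $\sigma(V)^2$: at all scales if $H$ is bounded,
and at all scales $o(n^{2/3})$ if $H$ grows at most linearly.
\end{lemma}

\begin{proof}
1) For $V-PV$ the claim follows from \eqref{mart} and the moment bounds. By
\eqref{Ug} it holds for trigonometric polynomials. It extends to $G$ by
\eqref{sel} applied to $\pm G$, and then to $H$ by \eqref{dec}.

2) The increments of $M_n$ have bounded fourth moments, and 1) applies to
$\Gamma_V$. By the martingale CLT, $S_n/\sqrt n$ converges in law to
$N(0,\sigma(V)^2)$ under $\Pp_{x_n}$ for any $x_n\in C$. It remains to use
Proposition \ref{unif} with $\gamma=1$ or $\gamma=\frac12$, as Section
\ref{erg} allows.
\end{proof}

\subsection{The verification of (ii)}
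Assume (i). We first show that
\begin{equation}\label{count}
\sum_{0<|k|\le D}\frac1{|1-\varphi_k|}\le KD^2,\qquad
\sum_{0<|k|\le D}\frac1{|k|\,|1-\varphi_k|}\le KD .
\end{equation}
Apply the identity $1-z\bar w=(1-z)+(1-\bar w)-(1-z)(1-\bar w)$ to
$z=e_k(W_1)$, $w=e_l(W_1)$, and note that $\E|1-z|^2\le2|1-\varphi_k|$. If
$|1-\varphi_k|\le\eps$ and $|1-\varphi_l|\le\eps$, we get
$|1-\varphi_{k-l}|\le4\eps$. By the first condition in \eqref{crit}, the set
$\{k:|1-\varphi_k|\le\eps\}$, which contains $0$, has gaps at least
$c\eps^{-1/2}$. So it has at most $KD\sqrt\eps$ nonzero elements in $[-D,D]$.
Thus the $j$th smallest of the numbers $|1-\varphi_k|$, $0<|k|\le D$, is at
least $(j/KD)^2$. This gives the first bound in \eqref{count}. The second
follows by summing over dyadic ranges of $k$.

The next lemma shows that high frequencies are negligible, although Poisson's
equation for $G$ need not be solvable.

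\begin{lemma}\label{tail}
Assume {\rm (i)}. Let $G$ be real, periodic, centered and of bounded variation
over a period, and let $g_N=\sum_{|k|\le N}\widehat G(k)e_k$. For every scale
and every $\eps>0$,
$$
\lim_{N\to\infty}\varlimsup_{n\to\infty}\frac1{v_n}\log\sup_x
\Pp_x\big(|S_n(G-g_N)|>\eps b_n\big)=-\infty .
$$
\end{lemma}

\begin{proof}
Let $\ell,L$ be as in \eqref{ell}. By Chernoff's inequality, applied to
$\pm G$, it suffices to prove that for every $s>0$
\begin{equation}\label{goal}
\varlimsup_{N\to\infty}\varlimsup_{n\to\infty}\frac1{v_n}\log\sup_x
\E_xe^{sS_n(G-g_N)/\ell}\le0 .
\end{equation}
Fix $A\ge1$ and take $G^+$ from \eqref{sel} with $D=\lceil A\ell\rceil$, so
that $D>N$ for large $n$. Below, $K$ depends only on $G$ and the noise, while
$K_1,K_2$ may also depend on $s$ and $A$. None of them depends on $N$ or $n$.

The centered polynomial $g=G^+-\widehat{G^+}(0)-g_N$ has degree at most $D$ and
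satisfies
$$
G-g_N\le g+K/D,\qquad|\widehat g(k)|\le K/|k|,\qquad
|\widehat g(k)|\le K/D\ \text{ for }|k|\le N .
$$
Let $U=U_g$, $\Gamma=\Gamma_U$, and let $M_n$ be the corresponding martingale.
By \eqref{count}, $\sup|U|\le KD$. So \eqref{mart} gives
\begin{equation}\label{split}
\frac s\ell S_n(G-g_N)\le\frac{Ks}Av_n+KsA+\frac s\ell M_n .
\end{equation}
The increments of $2sM_n/\ell$ are bounded by $KsA$. Hence, for a suitable
$K_1$, the process $\exp\big(2sM_j/\ell-K_1S_j(\Gamma)/L\big)$, $j\ge0$, is a
supermartingale. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\big(\E_xe^{sM_n/\ell}\big)^2\le\E_xe^{K_1S_n(\Gamma)/L}.
\end{equation}

The function $\Gamma$ is a nonnegative trigonometric polynomial of degree at
most $2D$. Therefore $|\widehat\Gamma(k)|\le\widehat\Gamma(0)=\sigma(U)^2$, and
by \eqref{count}
$$
\theta:=\frac{K_1}L\sup_y\E_yS_L(\Gamma)\le\frac{K_1}L\sigma(U)^2
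\Big(L+\sum_{0<|k|\le2D}\frac2{|1-\varphi_k|}\Big)\le K_2\,\sigma(U)^2 .
$$
By \eqref{Ug}, $\varlimsup_n\sigma(U)^2\le K\sum_{k>N}\beta_k/k^2$. So the
second condition in \eqref{crit} gives $\lim_N\varlimsup_n\theta=0$.

We now use Khas'minskii's argument. Ordering the times and applying the Markov
property, we have $\E_y(K_1S_L(\Gamma)/L)^j\le j!\,\theta^j$ for all $y$ and
$j$. For $\theta<1$ it follows that
$\E_ye^{K_1S_L(\Gamma)/L}\le(1-\theta)^{-1}$, so the right side of \eqref{CS}
is at most $(1-\theta)^{-n/L-1}$. In view of \eqref{split}, the left side of
\eqref{goal} is at most $Ks/A$. Let $A\to\infty$.
\end{proof}

Take a centered $H\in\mathscr B$ which is bounded or grows at most linearly. In
the second case let $b_n=o(n^{2/3})$. With $G,V$ from \eqref{dec} and
$V_N=V+U_{g_N}$,
$$
H=(V_N-PV_N)+(G-g_N).
$$
The second term is bounded. By Lemma \ref{cob}, the first obeys the MDP with
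variance $\sigma(V_N)^2$. For $N'>N$,
$$
|\sigma(V_{N'})-\sigma(V_N)|^2\le\sum_{|k|>N}|\widehat G(k)|^2\beta_k
\le K\sum_{k>N}\beta_k/k^2,
$$
so $\sigma(V_N)$ tends to a finite limit $\sigma$. Lemma \ref{tail} now gives,
from every point and from $\mu$,
$$
\lim_{n\to\infty}\frac1{v_n}\log\Pp\big(\pm S_n(H)>yb_n\big)
=-\frac{y^2}{2\sigma^2},\qquad y>0,
$$
the limit being $-\infty$ if $\sigma=0$. On the line this is equivalent to the
MDP. We have proved (ii) and the statement about unbounded Lipschitz summands.

\subsection{The necessity of (i)}
Clearly (ii) implies (iii). From now on the chain is stationary, and $G,V$ are
the functions in \eqref{dec} for $H_0$.

\emph{(iii) implies (iv).} Let $\sigma^2$ be the variance in (iii), and fix
$c>0$ with $2c\sigma^2<1$. There is an integer $j$ such that
$$
\Pp_\mu\big(|S_n(H_0)|\ge y\sqrt n\big)\le e^{-cy^2}
\qquad\text{whenever }j\le y\le\sqrt n/j .
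$$
Otherwise there would be counterexamples $(n_j,y_j)$ for all $j$. Along a
subsequence the numbers $y_j\sqrt{n_j}$ could be completed to a scale, at which
the MDP upper bound would fail. Since $|S_n(H_0)|\le n\sup|H_0|$, integration
of the tail bound gives
\begin{equation}\label{four}
\sup_nn^{-2}\,\E_\mu S_n(H_0)^4<\infty ,
\end{equation}
which implies (iv).

\emph{(iv) implies (i).} By \eqref{dec} and \eqref{mart},
$\E_\mu S_n(G)^2\le Kn$. As $X_0$ is uniform modulo $1$ and independent of the
noise, Parseval's identity gives
\begin{equation}\label{pars}
\E_\mu S_n(G)^2=\sum_{k\ne0}|\widehat G(k)|^2\,
\E\Big|\sum_{j<n}e_k(W_j)\Big|^2 .
\end{equation}
The last expectation, divided by $n$, tends to
$\operatorname{Re}\frac{1+\varphi_k}{1-\varphi_k}=\beta_k$. By Fatou's lemma,
\begin{equation}\label{fin}
\sum_{k\ne0}|\widehat G(k)|^2\beta_k<\infty .
\end{equation}
For each $k\ne0$, either $|\widehat G(k)|\ge c_0/|k|$ or $\beta_k\le c_0^{-2}$,
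by \eqref{low}. So \eqref{fin} implies that the series in \eqref{crit}
converges.

Next, let $|1-\varphi_k|\le c_0$ and $n=\lceil1/(2|1-\varphi_k|)\rceil$. Then
$|1-\varphi_k^j|\le\frac12$ for $j<n$, and \eqref{pars} gives
\begin{equation}\label{one}
\E_\mu S_n(G)^2\ge\frac{c_0^2}{k^2}\Big|\sum_{j<n}\varphi_k^j\Big|^2
\ge\frac{c_0^2n^2}{4k^2}.
\end{equation}
Hence $n\le Kk^2$, which is the first condition in \eqref{crit}.

\emph{A single scale.} Suppose that $H_0$ obeys the MDP at $b_n=n^\alpha$. The
bounded function $H_0-G=V-PV$ obeys it too, by Lemma \ref{cob}. So
$\Pp_\mu(|S_n(G)|>b_n)\le e^{-cv_n}$ for some $c>0$ and large $n$. Let $f_N$ be
the $N$th Fej\'er mean of $G$. It is an average of translates of $G$, and the
sums $S_n$ of all these translates have the same law. By Jensen's inequality,
$$
b_n\Pp_\mu\big(|S_n(f_N)|>2b_n\big)\le\E_\mu\big(|S_n(G)|-b_n\big)^+
\le n\sup|G|\,e^{-cv_n}.
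$$
The polynomial $f_N$ obeys the MDP with variance $\sigma(U_{f_N})^2$, and
$v_n/\log n\to\infty$. Therefore $\sigma(U_{f_N})^2\le2/c$ for every $N$. By
\eqref{Ug} and Fatou's lemma we obtain \eqref{fin}, so the series in
\eqref{crit} converges. This completes the proof. \qed

\section{Examples}

\subsection{Almost every initial point is not enough}\label{ex1}
Let $\X=\{0,1\}^{\mathbb N}$. At each step, independently for $j\ge1$, the
coordinate $x_j$ is replaced with probability $2^{-j}$ by a fresh Bernoulli
variable of mean $8^{-j}$. Take
$$
H(x)=\sum_{j\ge1}j^{-2}(x_j-8^{-j}).
$$
Assumptions \ref{A1} and \ref{A2} hold with $C=\X$, $\gamma=1$. The invariant
product measure $\mu$ is ergodic. It is carried by the countable dense set of
sequences with finitely many ones, each of which is an atom. We have $H=U-PU$
with $U=\sum_jj^{-2}2^j(x_j-8^{-j})\in L^2(\mu)$. For such $H$ the CLT holds
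from $\mu$-almost every point (Gordin and Lif\v sic, see \cite{DL}), and so
from every atom $x$.

Choose $j$ with $n\le2^j<2n$. With probability at least $cn^{-4}$, the $j$th
coordinate becomes $1$ at the first step and is not touched again before time
$n$. It then contributes at least $cn/\log^2n$ to $S_n$. The other coordinates
are independent of it and contribute $O(\sqrt n)$ in probability. So
$\Pp_x(S_n>n^\alpha)\ge cn^{-4}$ for large $n$, and the MDP fails from every
atom for every $\alpha\in(\frac12,1)$.

\subsection{Irreducibility cannot fail at even one point}
On the compact space $\{0,1,\dots,\infty\}$ let the chain move from $k\ge1$ to
$k-1$, stay at $\infty$, and jump from $0$ to $k\ge1$ with probability
proportional to $k^{-4}$. Put $H(k)=1/\log(k+2)$ for $k\ge1$ and $H(\infty)=0$.
Choose $H(0)$ so that the sum over a cycle from $0$ has mean zero. The chain is
Feller, $H$ is continuous, and every nonempty open set is reached from every
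point other than $\infty$. Cycles have finite variance, so $S_n/\sqrt n$
converges in law from every point. However, a first jump to $n$ shows that
$\Pp_0(S_n>n^\alpha)\ge cn^{-4}$ for large $n$.

\subsection{Noises for the exotic chain}
Let $m=\frac12$, and write $\|u\|$ for the distance from $u$ to $\mathbb Z$.
Under Assumption \ref{A3}, \eqref{crit} holds whenever
$\varlimsup_k|\varphi_k|<1$, in particular if the noise has an absolutely
continuous component.

Now let $\xi_1$ be uniform on $\{\pm\theta_1,\dots,\pm\theta_r\}$, with
irrational $\theta_i\in(0,\frac12)$, and put $\omega_i=\theta_i+\frac12$. Then
$1-\varphi_k\asymp\sum_i\|k\omega_i\|^2$. For $r=1$ the series in \eqref{crit}
always diverges, because $\|k\omega_1\|<1/k$ infinitely often; compare
\cite[Section 3.3]{DMPU}. For $r\ge2$ it converges for Lebesgue almost all
$(\theta_1,\dots,\theta_r)$, because
$$
\iint_{[0,1]^2}\min\Big(1,\frac{k^{-2}}{\|k\omega_1\|^2+\|k\omega_2\|^2}\Big)
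d\omega_1d\omega_2=O(k^{-2}\log k).
$$

\subsection{The MDP without the CLT}
Keep $m=\frac12$. Take an irrational $\omega$ whose partial quotient of index
$j+1$ equals the denominator $q_j$ of its $j$th convergent. Then
$\|k\omega\|\ge c/k^2$ for all $k\ge1$, and $\|q_j\omega\|\asymp q_j^{-2}$. Let
$\theta\in(0,1)$ satisfy $\theta+\frac12\equiv\omega\pmod1$, and let $\xi_1$ be
the zero mean variable with values $\theta$ and $\theta-1$. We have
$\E|\xi_1|=2\theta(1-\theta)<\frac12$ and $\varphi_k=e_k(\omega)$. So
\eqref{crit} holds, and $H_0$ obeys the MDP at all scales.

Here $S_n(G)$ is a function of $X_0$ and is therefore orthogonal to the
martingale in \eqref{mart}. Thus
$$
n^{-1}\E_\mu S_n(H_0)^2=\sigma(V)^2+n^{-1}\E_\mu S_n(G)^2+o(1).
$$
The middle term on the right tends to $0$ along $n=q_j$, by the Denjoy--Koksma
inequality $|S_{q_j}(G)|\le\var G$. By \eqref{one} with $k=q_j$, it stays away
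from $0$ along a sequence $n\asymp q_j^2$. So the variances of
$S_n(H_0)/\sqrt n$ do not converge, while the fourth moments are bounded by
\eqref{four}. Hence $S_n(H_0)/\sqrt n$ has no limit law under $\Pp_\mu$. For
this chain the MDP holds, quite literally, instead of the CLT.

\end{document}
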